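\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[centertags]{amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Hh}{{\mathbb H}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\U}{{\cal U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sign}{sign}

\title{Infinitesimal Characterization and Decidability of Monotonicity for
Semialgebraic Filippov Systems with Piecewise Constant Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize monotonicity, for the componentwise order and piecewise
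constant inputs, of control systems whose right-hand sides are semialgebraic
and locally bounded in the state. Trajectories are taken in Filippov's sense,
and no continuity, transversality, or uniqueness is assumed. Such a system is
monotone if and only if it satisfies the Kamke condition and a comparison
principle for formal power series with real exponents. It follows that
monotonicity is decidable for rational data, and that it is a semialgebraic
condition on the parameters of a semialgebraic family. For continuous
semialgebraic fields satisfying the Kamke condition, the greatest and least
trajectories have Puiseux expansions, and uniqueness is equivalent to
uniqueness among formal Puiseux series. If all bounded measurable inputs are
admitted, then monotonicity becomes undecidable.
\end{abstract}

\section{Introduction}
\label{sec1}

A control system $\dot x=f(x,u)$ is {\em monotone} if ordered initial states
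and ordered inputs always produce ordered trajectories. Much of the usefulness
of this property comes from the fact that it can be checked without solving the
system. For locally Lipschitz $f$, Angeli and Sontag \cite{AS03} showed that it
is equivalent to a tangential condition, which for the componentwise order is
the Kamke condition
\begin{equation}\label{kamke}
x\succeq x',\quad u\succeq u',\quad x_i=x_i'
\quad\Longrightarrow\quad f_i(x,u)\ge f_i(x',u').
\end{equation}
Models with thresholds, relays, or fractional powers are not Lipschitz.
Malisoff \cite{M04} took up the problem of characterizing monotonicity
infinitesimally for non-Lipschitz dynamics, and treated Lipschitz fields
multiplied by certain set valued disturbances.

Without a Lipschitz condition, (\ref{kamke}) is not sufficient. Monotonicity
forces forward uniqueness, as one sees by taking equal data, whereas every
scalar equation without inputs satisfies (\ref{kamke}). A characterization must
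therefore detect every way in which trajectories can branch. Branching is not
in general visible in series expansions. For example, consider the continuous
planar field
\begin{equation}\label{spiral}
\dot z=(1+\sqrt{-1}\,)\,z/|z|^{1/2},\qquad z\in\C,
\end{equation}
with value $0$ at the origin. Its only power series solution from the origin is
zero, even if fractional exponents are allowed. Yet there are trajectories that
leave the origin, each winding around it infinitely often. A similar gap
between piecewise smooth solutions and Filippov solutions occurs for linear
systems with one relay \cite{PHN03}.

We prove that for semialgebraic dynamics the Kamke condition closes this gap:
if trajectories branch anywhere, then a pair of formal series witnesses it.
This gives a necessary and sufficient condition for monotonicity, for the
componentwise order and piecewise constant inputs, in the whole class of
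locally bounded semialgebraic Filippov systems. The dimension is arbitrary.
Switching surfaces may intersect, be singular, or be tangent to the field, and
the field need not be Lipschitz between them. The condition can be expressed in
the first order theory of transseries, so the results of Aschenbrenner, van den
Dries, and van der Hoeven \cite{ADH17} turn it into an algorithm.

Section \ref{sec2} contains the hypotheses and two examples. Section \ref{sec3}
states the main results and compares them with earlier work, and Section
\ref{sec4} proves them. Section \ref{sec5} shows that no algorithm exists when
measurable inputs are admitted. The appendices collect the results we quote and
the proofs of three lemmas on series.

\section{Formal Comparison Hypothesis and Examples}
\label{sec2}

A set is {\em semialgebraic} if it is a finite Boolean combination of sets
defined by polynomial inequalities. A function, multifunction, or relation is
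semialgebraic if its graph is. Let $K=[0,\infty)^n$, and write $x\succeq x'$
when $x-x'\in K$. (Any simplicial cone reduces to this one by a linear change
of variables.) Our standing assumption is:

\begin{itemize}
\item[$(H)$] $X\subseteq\R^n$ is open and semialgebraic; $\U\subseteq\R^m$ is
semialgebraic and carries a semialgebraic partial order $\succeq$, which may be
equality; $f:X\times\U\to\R^n$ is semialgebraic; and each $f(\cdot,u)$ is
locally bounded.
\end{itemize}

Let $D_u$ be the largest open set on which $f(\cdot,u)$ is continuous. Its
complement in $X$ has dimension less than $n$, so the Filippov regularization
\cite{F88} of $f$ is
\[
F(x,u)={\rm co}\,\Big\{\lim_{k\to\infty} f(x_k,u):\ D_u\ni x_k\to x\Big\}.
\]
It is semialgebraic, is upper semicontinuous in $x$, and has nonempty compact
convex values. A {\em trajectory} for an input $u(\cdot)$ is an absolutely
continuous $x:[0,T]\to X$ such that
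\begin{equation}\label{sys}
\dot x(t)\in F(x(t),u(t))\quad\text{for almost all (a.a.) } t.
\end{equation}
As in \cite{M04}, monotonicity is required of {\em all} trajectories. We call
(\ref{sys}) {\em monotone} provided:

\begin{itemize}
\item[$(M)$] If $x$ and $x'$ are trajectories on $[0,T]$ for piecewise constant
inputs $u(\cdot)\succeq u'(\cdot)$, and $x(0)\succeq x'(0)$, then
$x(t)\succeq x'(t)$ for all $t\in[0,T]$.
\end{itemize}

For a fixed constant input, $\xi\in X$ is a {\em branching point} if there are
two trajectories from $\xi$ that differ at arbitrarily small positive times.

Let $\Hh$ be the field of {\em Hahn series}, that is, of formal sums
$a=\sum_{r\in\R}a_rt^r$ with real coefficients for which $\{r:a_r\ne0\}$ is
well ordered. The least exponent that occurs is $\ord a$, and $\ord 0=\infty$.
We declare $a>0$ when its leading coefficient is positive, and we define
$\dot a$ term by term. A {\em Puiseux series} is a Hahn series whose exponents
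lie in $\frac1N\Z$ for some positive integer $N$. No convergence is required.

The field $\Hh$ is real closed, so the formula defining $F$ also defines
$F(\alpha,u)\subseteq\Hh^n$ for series $\alpha$. We say that $\alpha\in\Hh^n$
{\em starts at} $\xi\in X$ if $\ord(\alpha_i-\xi_i)>0$ for all $i$. Such an
$\alpha$ is a {\em formal solution} for $u\in\U$ if $\dot\alpha\in F(\alpha,u)$.
It is a {\em formal subsolution} (respectively, {\em supersolution}) if
$\dot\alpha\preceq w$ (respectively, $\dot\alpha\succeq w$) for some
$w\in F(\alpha,u)$. Our two conditions are:

\begin{itemize}
\item[$(K)$] The implication (\ref{kamke}) holds for all $i$ whenever
$x\in D_u$ and $x'\in D_{u'}$.
\item[$(C)$] For each $u\in\U$ and $\xi\in X$, every formal subsolution $\alpha$
and formal supersolution $\beta$ starting at $\xi$ satisfy $\alpha\preceq\beta$.
\end{itemize}

Neither condition refers to trajectories.

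\begin{example}\label{ex1}
Let $a>0$ and consider
$\dot x_1=\sign(ax_2-x_1)$, $\dot x_2=\sign(ax_1-x_2)$.
Condition $(K)$ holds. If $a>1$, then $(t,t)$ and $(-t,-t)$ are formal
solutions, so $(C)$ fails, although the switching lines are crossed
transversally away from the origin. If $a<1$, then $(C)$ holds. Otherwise we
could assume by symmetry that $\alpha_1-\beta_1=\max_i(\alpha_i-\beta_i)>0$.
Then $a\alpha_2-\alpha_1<a\beta_2-\beta_1$, so $\dot\alpha_1\le\dot\beta_1$.
This is impossible, because a positive series of positive order has a positive
derivative.
\end{example}

\begin{example}\label{ex2}
Write $s_+=\max\{s,0\}$, and consider $\dot x_1=(x_2)_+^a$,
$\dot x_2=(x_1)_+^b$ with $a,b>0$ rational. Again $(K)$ holds. A nonzero formal
solution starting at the origin has positive components, whose orders satisfy
$\nu_1-1=a\nu_2$ and $\nu_2-1=b\nu_1$. These equations have a positive solution
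exactly when $ab<1$, and then there is a monomial formal solution. By Theorem
\ref{cont} below, the origin is a branching point exactly when $ab<1$.
\end{example}

\section{Statement and Discussion of Main Results}
\label{sec3}

\subsection{Characterizations of Monotonicity}

\begin{theorem}\label{main}
Assume $(H)$. Then (\ref{sys}) is monotone in the sense of $(M)$ if and only if
$(K)$ and $(C)$ hold.
\end{theorem}

For continuous fields one can work at a single point, with equations instead of
inequalities, and with Puiseux series.

\begin{theorem}\label{cont}
Assume $(H)$ and $(K)$. Fix $\xi\in X$ and a constant input $u$ for which
$f(\cdot,u)$ is continuous. Let $x^+$ and $x^-$ be the greatest and least
trajectories from $\xi$.
\begin{itemize}
\item[(i)] As $t\to0^+$, each of $x^\pm$ has an asymptotic expansion in Puiseux
series, and this expansion is a formal solution. For each polynomial $P$, the
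sign of $P(t,x^\pm(t))$ is constant for small $t>0$.
\item[(ii)] $\xi$ is a branching point if and only if two distinct formal
Puiseux solutions start at $\xi$.
\end{itemize}
Consequently, if $(H)$ holds and every $f(\cdot,u)$ is continuous, then $(M)$
holds if and only if $(K)$ holds and exactly one formal Puiseux solution starts
at each $\xi\in X$ for each $u\in\U$.
\end{theorem}

The field (\ref{spiral}) shows that (ii) is false without $(K)$.

\subsection{Decidability}

Condition $(C)$ involves infinite series. Nevertheless, on any semialgebraic
family it reduces to finitely many polynomial inequalities.

\begin{theorem}\label{dec}
\begin{itemize}
\item[(i)] There is an algorithm which, given formulas with rational
coefficients defining data that satisfy $(H)$, decides whether $(M)$ holds.
\item[(ii)] If data satisfying $(H)$ depend semialgebraically on finitely many
real parameters, then the parameters for which $(M)$ holds form a semialgebraic
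set.
\end{itemize}
\end{theorem}

We claim no bound on the running time. Theorem \ref{undec} below shows that (i)
fails if piecewise constant inputs are replaced by bounded measurable ones.

\subsection{Relationship to Known Results}

The characterizations in \cite{AS03,M04} treat monotonicity as strong
invariance of the order relation for two copies of the system. They therefore
need a class of dynamics for which strong invariance has a tangential test.
Such tests are known under Lipschitz, one sided Lipschitz \cite{DRW05}, and
feedback realizability \cite{KMW04,M04} hypotheses. The characterization in
\cite{M04} concerns lower semicontinuous dynamics for which all constant arcs
are trajectories, so it does not cover Filippov regularizations of fields with
jumps. Our results do not contain those of \cite{AS03,M04}, which allow general
orders, measurable inputs, and data that are not semialgebraic.

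For piecewise smooth systems, the closest results we know concern one switching
surface. O'Donoghue, Mason, and Middleton \cite{OMM12} analyze the Kamke
condition and monotonicity for bimodal systems. Thuan and Camlibel \cite{TC14}
give necessary and sufficient conditions for uniqueness for bimodal piecewise
affine systems. The algebraic uniqueness test of \cite{LSC99} for linear relay
systems allows several relays, but it concerns solutions that remain in one
mode for a short time after each instant, and it does not extend to all
Filippov solutions \cite{PHN03}. Theorem \ref{main} needs no such restriction
on the surfaces or on the trajectories.

Several of our tools come from elsewhere. Bewley and Kohlberg \cite{BK76}
solved order preserving semialgebraic equations over a field of series in
their study of stochastic games. Paths of supersolutions obtained by a
topological argument are familiar from small gain theory \cite{DRW10}, and our
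Lemma \ref{path} uses the continuation principle of Browder and Mas-Colell
\cite{MC74}. Restricting to velocities tangent to strata is standard for
stratified dynamics; see \cite{BW12}. The deep results that we quote are
collected in Theorem \ref{trans}, from \cite{AD23,ADH17}. The main new step is
Proposition \ref{major}. It bounds a trajectory, which is not assumed to have
any expansion, by an exact formal subsolution.

\section{Proof of Main Results}
\label{sec4}

As explained in Appendix \ref{back}, we identify $\Hh$ with a field of germs of
differentiable functions at $t=0^+$. The identification respects derivatives
and the powers $t^r$. A semialgebraic statement holds in $\Hh$ exactly when it
holds in $\R$ for all small $t>0$.

In Sections \ref{s41} and \ref{s42} we assume $(H)$ and $(K)$. Except in Lemma
\ref{ext}, the input is constant there and is omitted from the notation.

\subsection{Comparison and Continuation Lemmas}
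\label{s41}

\begin{lemma}\label{ext}
Let $x\succeq x'$ in $X$ and $u\succeq u'$. For each $w\in F(x,u)$ there is
$w'\in F(x',u')$ such that $w_i\ge w_i'$ whenever $x_i=x_i'$. Likewise, for each
$w'\in F(x',u')$ there is such a $w\in F(x,u)$.
\end{lemma}

\begin{proof}
By convexity we may assume that $w=\lim f(x_k,u)$ with $D_u\ni x_k\to x$. Since
$D_{u'}$ is dense and $f(\cdot,u)$ is continuous on the open set $D_u$, we may
move the $x_k$ slightly so that $x_k':=x_k-(x-x')\in D_{u'}$. By $(K)$, any
cluster point $w'$ of $f(x_k',u')$ works. The second assertion is symmetric.
\end{proof}

\begin{lemma}\label{above}
Let $\alpha:[0,\delta)\to X$ be continuous, and $C^1$ with
$\dot\alpha\in F(\alpha)-K$ on $(0,\delta)$. Then some trajectory $x$ from
$\alpha(0)$ satisfies $x\succeq\alpha$ for small $t$. Symmetrically, there is a
trajectory below any such supersolution.
\end{lemma}

\begin{proof}
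Let $E=\{(t,z)\in(0,\delta)\times X:z\succeq\alpha(t)\}$. By Lemma \ref{ext}, at
each $(t,z)\in E$ there is $w\in F(z)$ with $(1,w)$ tangent to $E$. Let
$t_k\downarrow0$. Theorem \ref{viab} gives trajectories with graphs in $E$
starting at $(t_k,\alpha(t_k))$. Since $F$ is bounded near $\alpha(0)$, they can
be continued in $E$ up to a common positive time and are uniformly Lipschitz. A
subsequence converges to the required trajectory.
\end{proof}

We call a trajectory $x$ {\em regular} if $f$ is continuous, or if for a.a.\
$t$ the point $x(t)$ is not a branching point.

\begin{lemma}\label{barrier}
Let $x$ be regular. Then a.a.\ $t_1$ have the following property. Let
$y:[t_1,t_1+\delta)\to X$ be $C^1$, with $y(t_1)\succeq x(t_1)$, and let
$I=\{i:y_i(t_1)=x_i(t_1)\}$. Suppose that for each $t$ there is $w\in F(y(t))$
with $w_i<\dot y_i(t)$ for all $i\in I$. Then $x\preceq y$ on a right
neighborhood of $t_1$.
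\end{lemma}

\begin{proof}
If $f$ is continuous, then
$\dot x_i(t_1)\le f_i(y(t_1))<\dot y_i(t_1)$ for $i\in I$, which suffices.
Otherwise assume that $x(t_1)$ is not a branching point. The set
\[
\{(t,z)\in[t_1,t_1+\delta)\times X:\ z\preceq y(t),\
z_i<y_i(t)\text{ for } i\notin I\}
\]
is locally closed and contains $(t_1,x(t_1))$. By Lemma \ref{ext} and Theorem
\ref{viab}, it contains the graph of a trajectory from this point. That
trajectory agrees with $x$ for a short time.
\end{proof}

\begin{lemma}\label{path}
Let $Q=\prod_i[\underline y_i,\bar y_i]\subseteq X$ have nonempty interior, and
let $p:\R^n\to\R^n$ be affine. There is a continuous semialgebraic path
$(\gamma,w):[0,1]\to Q\times\R^n$, with $w(s)\in F(\gamma(s))$, such that:
\begin{itemize}
\item[(a)] $\gamma(1)=\bar y$;
\item[(b)] if $s>0$ and $\gamma_i(s)<\bar y_i$, then $w_i(s)<p_i(\gamma(s))$;
\item[(c)] either $w(0)\succeq p(\gamma(0))$, or $\gamma_i(0)=\underline y_i$
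for some $i$.
\end{itemize}
The path can be chosen to depend semialgebraically on $(Q,p)$. The same
statements hold over $\Hh$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_i(\bar y_i-\underline y_i)$, and let $\Delta$ be the unit
simplex. For $(\mu,e)\in[0,\Lambda]\times\Delta$, let $y=y(\mu,e)$ be the
projection of $\bar y-\mu e$ on $Q$. Consider the compact semialgebraic set
\[
E=\{(\mu,e,w):\ w\in F(y),\ e\text{ minimizes }
\langle\,\cdot\,,w-p(y)\rangle\text{ on }\Delta\}.
\]
Some component of $E$ meets both $\{\mu=0\}$ and $\{\mu=\Lambda\}$. If not,
choose a continuous function $\phi$ equal to $1$ on the components that meet
$\{\mu=0\}$ and to $-1$ on the others. Let $B$ be a closed ball containing
$F(Q)$, and apply Kakutani's theorem on $[0,\Lambda]\times\Delta\times B$ to
\[
(\mu,e,w)\mapsto\{{\rm proj}_{[0,\Lambda]}(\mu+\phi(\mu,e,w))\}\times
\mathop{\rm argmin}_{\Delta}\langle\,\cdot\,,w-p(y)\rangle\times F(y).
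\]
A fixed point lies in $E$. It has either $\phi=1$ and $\mu=\Lambda$, or
$\phi=-1$ and $\mu=0$. Both are impossible.

Follow a semialgebraic path in $E$ from $\mu=0$ to $\mu=\Lambda$. Stop the first
time that $w\succeq p(y)$ or some $y_i=\underline y_i$; the latter holds when
$\mu=\Lambda$. Before this time, $y_i<\bar y_i$ implies $e_i>0$, and hence
$w_i-p_i(y)=\min_j(w_j-p_j(y))<0$. Reversing and rescaling the parameter gives
(a)--(c). If we stop at once, we take a constant path.

By Hardt's triviality theorem, applied to the family of sets $E$ and their
subsets $\{\mu=0\}$ and $\{\mu=\Lambda\}$, the paths can be chosen
semialgebraically in $(Q,p)$. The properties of this family are first order
statements, so they also hold over $\Hh$.
\end{proof}

\subsection{Formal Majorants of Trajectories}
\label{s42}

\begin{proposition}\label{major}
For each regular trajectory $x$, there are a formal subsolution $\alpha$ and a
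formal supersolution $\beta$, both starting at $x(0)$, such that
$\beta(t)\preceq x(t)\preceq\alpha(t)$ for small $t>0$.
\end{proposition}

Note that it is the {\em sub}solution that lies above $x$. We find it by moving
an upper bound for $x$ along a path from Lemma \ref{path}. To choose $Q$ and
$p$, we need three facts from valuation theory, which are proved in Appendix
\ref{more}.

A {\em cut} is a nonempty proper subset $A\subset\Hh$ that contains every
element larger than one of its elements. A {\em chart} with center $c\in\Hh$
and exponent $r\in\R$ is one of the two increasing maps
\[
\chi(s)=c+t^rs\qquad\text{or}\qquad\chi(s)=c-t^r/s,\qquad 0<s\in\Hh.
\]

\begin{lemma}\label{cuts}
Each cut $A$ is of one of the following types.
\begin{itemize}
\item[] Type 0: $A$ has an infimum $c\in\Hh$.
\item[] Type 1: for some chart, $\chi(s)\in A$ if and only if $\ord s\le0$.
\item[] Type 2: for some chart, $\chi(s)\in A$ if and only if $\ord s<0$.
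\end{itemize}
\end{lemma}

For small real $\eps>0$, define the intervals of $\Hh$
\[
N^0_\eps=(0,t^{1/\eps}],\qquad N^1_\eps=[t^\eps,\eps],\qquad
N^2_\eps=[1/\eps,t^{-\eps}].
\]
Each of the three families shrinks as $\eps\downarrow0$ and eventually misses
any given finite set. We write $o(1)$ for a function whose absolute value on
$N^j_\eps$ is less than any prescribed positive real number once $\eps$ is
small. A semialgebraic function $g(s)$ over $\Hh$ is realized by a real
function $g(t,s)$. Its partial derivatives $\partial_tg$ and $\partial_sg$ are
again semialgebraic over $\Hh$; see Appendix \ref{back}.

\begin{lemma}\label{asym}
Fix $j\in\{0,1,2\}$, and let $g$ be a semialgebraic function over $\Hh$ defined
on some $N^j_\eps$. For small $\eps$, either $g\equiv0$ on $N^j_\eps$, or there
are real numbers $C\ne0$, $r$, and $\kappa>0$, and a rational $q$, such that on
$N^j_\eps$
\[
g=Ct^rs^q(1+o(1)),\qquad \frac{s\,\partial_sg}{g}=q+o(1),\qquad
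\Big|\frac{t\,\partial_tg}{g}-r\Big|\le t^\kappa .
\]
\end{lemma}

\begin{lemma}\label{finite}
If $g$ is a semialgebraic function of several variables over $\Hh$, then
$\ord g$ takes only finitely many values at the real points of its domain.
\end{lemma}

We turn to the proof of Proposition \ref{major}. It suffices to find $\alpha$,
since the substitution $x\mapsto-x$ then gives $\beta$. Assume $x(0)=0$, and set
\[
U_i=\{a\in\Hh:\ x_i(t)\le a(t)\text{ for small }t\},\qquad U=\prod_iU_i.
\]
Since $x$ is Lipschitz, $Ct\in U_i$ and $-Ct\notin U_i$ for some real $C$. Thus
$U_i$ is a cut, and we call its type the type of $i$. For type 0, let
$c_i=\inf U_i$. For the other types, let $\chi_i$ be a chart as in Lemma
\ref{cuts}, with center $c_i$ and exponent $r_i$.

We have $\ord c_i\ge1$ and $r_i\ge1$. For type 0 this follows from
$|c_i|\le Ct$. For type $j\in\{1,2\}$ it follows from
$\chi_i(N^j_\eps)\subseteq[-Ct,Ct]$ for small $\eps$, by evaluating $\chi_i$ at
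two real points.

Let $\lambda,\eta>0$ and $t^{1/2}<\theta\le1$ be parameters, and write
$z_i=y_i-c_i$. Define a box $Q\subseteq\Hh^n$ and a map $p$ on $Q$ by
\begin{equation}\label{table}
\begin{array}{c|c|l}
\text{type of }i&[\underline y_i,\bar y_i]&\quad p_i(y)\\ \hline
0&[c_i-t,\ c_i+t]&\dot c_i+\lambda z_i/t\\
1&\chi_i([t^{1/2},\theta])&\dot c_i+r_iz_i/t\\
2&\chi_i([1,t^{-1/2}])&\dot c_i+(r_iz_i-\eta|z_i|)/t
\end{array}
\end{equation}
Every point of $Q$ starts at $0$. For types 1 and 2, $z_i$ has constant sign on
$Q$, so $p$ is affine. For these types, if $y_i=\chi_i(g)$, then for either kind
of chart
\begin{equation}\label{dz}
dz_i=r_iz_i\,\frac{dt}{t}+|z_i|\,\frac{dg}{g}.
\end{equation}
Let $(\gamma,w)$ be the path that Lemma \ref{path} assigns to $(Q,p)$.

\begin{claim}\label{sweep}
If $\lambda$ and $\eta$ are real and $\ord\theta=0$, then $\gamma(0)\in U$ and
$w(0)\succeq p(\gamma(0))$.
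\end{claim}

\begin{proof}
Since $\underline y_i\notin U_i$, the second assertion follows from the first
and Lemma \ref{path}(c). Let
\[
A=\{s\in[0,1]:\gamma([s,1])\subseteq U\}\cup(1,\infty).
\]
Each $\bar y_i$ is interior to $U_i$, so $A$ contains points less than $1$. We
assume $0\notin A$, so that $A$ is a cut, and derive a contradiction.

\medskip\noindent{\em Step 1: Localization.}
Reparametrize the path by a chart or a translation, as in Lemma \ref{cuts}. For
all small $\eps$, the path is then defined on one of the following intervals
$[a,b]$, where $a\notin A$ and $b\in A$:
\[
\begin{array}{c|c|c}
\text{case}&[a,b]&A\cap[a,b]\\ \hline
1&[t^\eps,\eps]&\ord s=0\\
2&[1/\eps,t^{-\eps}]&\ord s<0\\
3&[0,t^{1/\eps}]&s>0\\
4&[-t^{1/\eps},0]&s=0
\end{array}
\]
Lemma \ref{path}(b) applies on $(a,b]$. We decrease $\eps$ finitely many times
below. We may assume that each $\gamma_i$ is constant or has
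$\partial_s\gamma_i\ne0$ on $(a,b)$.

In cases 3 and 4, Lemma \ref{asym} and continuity show that a nonconstant
$\gamma_i(s)-\gamma_i(0)$ has the form $Ct^r|s|^q(1+o(1))$ with $q>0$. In case
4, we replace $s$ by a high odd power of $s$, so that all these exponents exceed
$1$. In all four cases, $\gamma(t,s)$ is then continuous for
$a(t)\le s\le b(t)$ and $C^1$ for $a(t)<s\le b(t)$, when $t>0$ is small.

Let $J$ be the set of $i$ such that $\gamma_i(a)\notin U_i$ for all small
$\eps$. For $i\notin J$, monotonicity of $\gamma_i$ gives
$\gamma_i([a,b])\subseteq U_i$ for small $\eps$. Since $a\notin A$, it follows
that $J\ne\emptyset$. For $i\in J$, the function $\gamma_i$ is strictly
increasing on $[a,b]$, and $\gamma_i(s)\in U_i$ exactly when $s\in A$.

Let $I$ consist of $J$ and of those $i$ of type 0 for which
$c_i\in\gamma_i([a,b])$ for all small $\eps$. For $i\notin I$, the minimum of
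$\gamma_i$ on $[a,b]$ belongs to $U_i$ and is not its least element. Hence
\begin{equation}\label{inactive}
x_i(t)<\gamma_i(t,s)\qquad\text{for } i\notin I,\ \text{small }t,
\text{ and } a(t)\le s\le b(t).
\end{equation}
In cases 1 and 2, $\gamma_i\equiv c_i$ for $i\in I\setminus J$. In cases 3 and
4, continuity of $\gamma$ shows that each $i\in I$ has type 0 and
$\gamma_i(0)=c_i$. So in all cases we may assume $\gamma_i<\bar y_i$ on $[a,b]$
for $i\in I$. Therefore
\begin{equation}\label{strict}
w_i<p_i(\gamma)\quad\text{on }(a,b],\qquad i\in I.
\end{equation}

\medskip\noindent{\em Step 2: Choice of a speed along the path.}
In cases 1--4 respectively, put
\[
\rho(t,s)=t^{\delta-1}s,\qquad -\delta s/t,\qquad Ls/t,\qquad -1,
\]
where $\delta>0$ is a small real number and $L$ is a large one. We show that
\begin{equation}\label{super}
w_i<\partial_t\gamma_i+\rho\,\partial_s\gamma_i\quad\text{on }(a,b],
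\qquad i\in I.
\end{equation}
If $\gamma_i\equiv c_i$, this is (\ref{strict}). So assume that $\gamma_i$ is
not constant.

In cases 1 and 2 we then have $i\in J$. The map $\gamma_i$ is an increasing
bijection of $[a,b]$ onto an interval, and it carries $A$ to $U_i$. Hence $U_i$
has no infimum, and $i$ has type $j\in\{1,2\}$. Write
$g=\chi_i^{-1}\circ\gamma_i=Ct^rs^q(1+o(1))$, so that $\ord g=r+q\ord s$. For
small $\eps$, the function $g$ maps $[a,b]$ into any prescribed $N^j_{\eps'}$.
Thus both $\ord s$ and $\ord g$ become arbitrarily small, and $r=0$. Since
$\ord g$ is not constant and $g$ is increasing, $q>0$. So $\ord g$ and $\ord s$
have the same sign, which means that $j$ is the number of the case. By
(\ref{dz}) and Lemma \ref{asym},
\[
\partial_t\gamma_i+\rho\,\partial_s\gamma_i\ \ge\
\dot c_i+\frac{r_iz_i}{t}+\frac{|z_i|}{t}
\Big(-t^\kappa+\frac{t\rho}{s}\,(q+o(1))\Big).
\]
In case 1, the bracket is positive if $\delta<\kappa$. In case 2, it exceeds
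$-\eta$ if $2\delta q<\eta$. In both cases the right side is at least
$p_i(\gamma)$, so (\ref{strict}) gives (\ref{super}).

In case 3, $z_i=Ct^rs^q(1+o(1))$ is positive and $q>0$. Hence
\[
\partial_tz_i+\rho\,\partial_sz_i=(r+Lq+o(1))\,z_i/t\ \ge\ \lambda z_i/t
\]
if $L$ is large, and (\ref{super}) follows again.

In case 4, $w_i(0)<\dot c_i$ by (\ref{strict}). As $s\to0$ in $\Hh$, we have
$w_i(s)\to w_i(0)$ and $\partial_t\gamma_i-\partial_s\gamma_i\to\dot c_i$. So
(\ref{super}) holds for small $\eps$.

\medskip\noindent{\em Step 3: The level of the trajectory.}
We now fix $\eps$ and work with real $t\in(0,t_0)$, for a small $t_0$. Define
\[
\sigma(t)=\min\{s\in[a(t),b(t)]:\ x(t)\preceq\gamma(t,s)\}.
\]
The set is nonempty because $b\in A$, and only the indices in $J$ restrict $s$.
Thus $\sigma$ is continuous. By the inverse function theorem, it is locally
Lipschitz where $a<\sigma<b$.

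Suppose $a(t_1)<\sigma(t_1)<b(t_1)$. Let $s(\cdot)$ solve $\dot s=\rho(t,s)$
with $s(t_1)=\sigma(t_1)$. By (\ref{inactive}) and (\ref{super}), the arc
$y(t)=\gamma(t,s(t))$ satisfies the hypotheses of Lemma \ref{barrier}. For a.a.\
such $t_1$, we get $\sigma\le s$ just after $t_1$. Hence
\begin{equation}\label{level}
\dot\sigma(t)\le\rho(t,\sigma(t))\quad\text{for a.a.\ $t$ with }
a(t)<\sigma(t)<b(t).
\end{equation}

Each $s\in A\cap[a,b]$ bounds $\sigma$ from above for small $t$. Therefore, as
$t\to0^+$,
\begin{equation}\label{small}
\begin{array}{ll}
\sigma(t)\to0&\text{in case 1},\\
\sigma(t)=O(t^{-\nu})\text{ for every }\nu>0&\text{in case 2},\\
\sigma(t)=O(t^{\nu})\text{ for every }\nu>0&\text{in case 3}.
\end{array}
\end{equation}
In these three cases we may thus assume $\sigma<b$ on $(0,t_0)$.

The same is true in case 4. There (\ref{level}) shows that $\sigma$ cannot
return to $b=0$ once it is negative. Also, $\sigma$ cannot vanish on an
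interval, by Lemma \ref{barrier} applied to $y(t)=\gamma(t,t_1-t)$. So
$\sigma<0$ on $(0,t_0)$.

\medskip\noindent{\em Step 4: The contradiction.}
Suppose $\sigma(t_2)>a(t_2)$ for some $t_2<t_0$. Let $s(\cdot)$ solve
$\dot s=\rho(t,s)$ on $(0,t_2]$ with $s(t_2)=\sigma(t_2)$. In each case,
$\dot a\ge\rho(t,a)$ on $(0,t_0)$ if $t_0$ is small. Hence $s>a$ on $(0,t_2]$.
Integrating (\ref{level}) backward from $t_2$ gives $\sigma\ge s$ for as long as
$\sigma>a$, and therefore on all of $(0,t_2]$.

In case 1, $s$ has a positive limit at $0$. In cases 2 and 3, $s$ is a positive
multiple of $t^{-\delta}$ and of $t^L$, respectively. Each of these contradicts
(\ref{small}). In case 4, $s(0^+)>t_2-t_2^{1/\eps}>0$, which contradicts
$\sigma<0$.

Thus $\sigma\equiv a$. This says that $\gamma(a)\in U$, contrary to
$J\ne\emptyset$.
\end{proof}

Proposition \ref{major} follows from Claim \ref{sweep} and the next claim.
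Together they give $\alpha\in U\cap Q$ and
$\dot\alpha\preceq w(0)\in F(\alpha)$.

\begin{claim}\label{param}
There are real $\lambda,\eta>0$ and an element $\theta\in(0,1]$ of order $0$
such that $\alpha=\gamma(0)$ satisfies $\dot\alpha\preceq p(\alpha)$.
\end{claim}

\begin{proof}
The point $\alpha$ is a semialgebraic function of $(\lambda,\eta,\theta)$ over
$\Hh$. Put $z_i=\alpha_i-c_i$, and put $g_i=\chi_i^{-1}(\alpha_i)$ for types 1
and 2. For parameters as in Claim \ref{sweep}, we have $\alpha\in U\cap Q$, so
\[
z_i\ge0\ \ (\text{type }0),\qquad
\ord g_i=0\text{ and }g_i\le\theta\ \ (\text{type }1),\qquad
\ord g_i<0\ \ (\text{type }2).
\]
By Lemma \ref{finite}, the orders of the $z_i$ and $g_i$ take finitely many
values as all three parameters range over real numbers. So we can fix a large
real $\lambda$ and a small real $\eta$ such that, for all real
$\theta\in(0,1]$,
\begin{equation}\label{orders}
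z_i=0\text{ or }\ord z_i<\lambda\ \ (\text{type }0),\qquad
\ord g_i<-\eta\ \ (\text{type }2).
\end{equation}

Now apply Lemma \ref{asym}, with a common $\kappa$, to the $z_i$ and $g_i$ as
functions of $\theta\in N^1_\eps$. It shows that their orders are the same for
all $\theta\in N^1_\eps$ of order $0$. So (\ref{orders}) holds for all such
$\theta$. For type 1, it gives $g_i=C_i\theta^{q_i}(1+o(1))$, and $g_i\le\theta$
forces $q_i\ge1$.

Take $\theta=\eps-t^{\kappa/2}$. Then $t\dot\theta/\theta$ is negative and has
order $\kappa/2$. So for type 1 the total derivative of $g_i$ satisfies
\[
\frac{t\dot g_i}{g_i}\le t^\kappa+(q_i+o(1))\frac{t\dot\theta}{\theta}<0.
\]
For any nonzero $h\in\Hh$, the series $t\dot h/h-\ord h$ has positive order.
Hence (\ref{orders}) gives $t\dot z_i\le\lambda z_i$ for type 0, and
$t\dot g_i/g_i<-\eta$ for type 2. By (\ref{table}) and (\ref{dz}),
$\dot\alpha_i\le p_i(\alpha)$ for all three types.
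\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{s43}

We first note that
\begin{equation}\label{red}
(M)\iff (K)\text{ holds and no constant input has a branching point}.
\end{equation}
Indeed, $(M)$ gives uniqueness. It also gives $(K)$, by differentiating at
$t=0$ the trajectories from $x\in D_u$ and $x'\in D_{u'}$. Conversely, let
$u\succeq u'$ be constant. By Lemma \ref{ext} and Theorem \ref{viab}, from each
ordered pair of states there is a pair of trajectories that stays ordered for a
short time. If there is no branching, then every pair does so. Since the order
is closed, the pair stays ordered as long as it is defined. Concatenation gives
$(M)$.

Assume $(M)$, and let $\alpha$ and $\beta$ be as in $(C)$. Apply Lemma
\ref{above} to their germs. By uniqueness, the trajectory $x$ from $\xi$
satisfies $\alpha\preceq x\preceq\beta$ for small $t$. This proves $(C)$.

Conversely, assume $(K)$ and $(C)$, and fix a constant input. We use two facts.
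\begin{itemize}
\item[(F1)] At most one formal solution starts at any point.
\item[(F2)] The germ at $0^+$ of any regular trajectory is a formal solution.
\end{itemize}
The first is immediate from $(C)$. For the second, Proposition \ref{major} and
$(C)$ give $\beta\preceq x\preceq\alpha\preceq\beta$. So the germ of $x$ is
$\alpha\in\Hh^n$. The relation $\dot\alpha\in F(\alpha)$ holds for a.a.\ small
$t$, and hence holds in $\Hh$.

Choose semialgebraic sets
$X=X_n\supseteq\dots\supseteq X_0\supseteq X_{-1}=\emptyset$, closed in $X$,
such that each component $M$ of $X_d\setminus X_{d-1}$ is an analytic
submanifold of dimension $d$ on which $V(y):=F(y)\cap T_yM$ has one of three
forms:
\begin{itemize}
\item[(a)] $V(y)$ is empty for all $y\in M$;
\item[(b)] $V(y)=\{v(y)\}$ for an analytic vector field $v$ on $M$;
\item[(c)] $V$ has two analytic selections that differ at every point.
\end{itemize}
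Such sets are obtained by descending induction on $d$. Semialgebraic selections
exist, and semialgebraic sets and maps are analytic off closed subsets of lower
dimension.

An analytic germ satisfies the same polynomial inequalities as its Taylor
series. So the Taylor series of an integral curve of an analytic selection of
$V$ is a formal solution that lies in $M$. By (F1), form (c) does not occur.

Suppose that the set $Z$ of branching points is nonempty. Let $d$ be least such
that $Z\subseteq X_d$. Choose $\xi\in Z\setminus X_{d-1}$, and let $M$ be the
component of $X_d\setminus X_{d-1}$ that contains it. Choose an open
neighborhood $W\subseteq X$ of $\xi$ with $W\cap X_d=W\cap M$. Then $W\cap M$ is
closed in $W$ and contains $W\cap Z$. Let $x$ be any trajectory from $\xi$ that
stays in $W$. For a.a.\ $t$ with $x(t)\in M$, we have $\dot x(t)\in V(x(t))$.

In form (a), it follows that $x(t)\notin M$ for a.a.\ $t$, so $x$ is regular. By
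(F1) and (F2), its germ is uniquely determined. This contradicts $\xi\in Z$.

In form (b), suppose $x(t_2)\notin M$, and let $t_1$ be the last time before
$t_2$ at which $x\in M$. The trajectory $x(t_1+\cdot)$ is regular on
$[0,t_2-t_1]$. By (F2), it gives a formal solution starting at $x(t_1)$ that
does not lie in $M$. The integral curve of $v$ gives one that does, contrary to
(F1). So $x$ stays in $M$ and solves the analytic equation $\dot x=v(x)$. This
again contradicts $\xi\in Z$.

Hence $Z=\emptyset$, and (\ref{red}) gives $(M)$. \qed

\subsection{Proof of Theorems \ref{cont} and \ref{dec}}

\begin{proof}[Proof of Theorem \ref{cont}]
The local existence of $x^\pm$ is classical. For instance, by $(K)$, any
solution of $\dot y=f(y)+\eps{\bf 1}$, $y(0)=\xi+\eps{\bf 1}$, where
${\bf 1}=(1,\dots,1)$, dominates all trajectories from $\xi$. A limit of these
as $\eps\downarrow0$ is $x^+$.

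Proposition \ref{major} gives a formal subsolution $\alpha\succeq x^+$. Lemma
\ref{above} gives a trajectory above $\alpha$, so $\alpha=x^+$ for small $t$.
Thus $\alpha$ is a formal solution. Since every formal solution is the germ of
a trajectory, $\alpha$ is the greatest formal solution starting at $\xi$.

Let $\ell:\R\to\R$ be $\Q$-linear with $\ell(1)=0$. The map
\begin{equation}\label{aut}
\sum a_rt^r\mapsto\sum e^{\ell(r)}a_rt^r
\end{equation}
is an automorphism of the ordered differential field $\Hh$ that fixes $\R$. It
permutes the formal solutions starting at $\xi$, so it fixes the greatest one.
Since $\ell$ is arbitrary, all exponents of $\alpha$ are rational.

The components of $\dot\alpha=f(\alpha)$ are algebraic over
$\R(\alpha_1,\dots,\alpha_n)$, and hence so are all higher derivatives. Each
$\alpha_i$ therefore satisfies a nontrivial algebraic differential equation
over $\R$. By Theorem \ref{trans}(ii), its exponents lie in a finitely
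generated group. Being rational, they have a common denominator.

So $\alpha$ is a vector of Puiseux series. Our identification of series with
germs preserves inequalities and powers of $t$, so $\alpha$ is the asymptotic
expansion of $x^+$. The assertion about signs holds because
$P(t,\alpha)\in\Hh$. The same argument applies to $x^-$, which proves (i).

If $\xi$ is a branching point, then $x^+$ and $x^-$ are distinct germs, and so
are distinct formal Puiseux solutions. Conversely, distinct formal solutions
are distinct germs of trajectories. This proves (ii), and the last assertion
follows from (\ref{red}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{dec}]
Let $\T$ be the field of transseries, with derivation $'$. Let $(C_\T)$ be the
following statement:
\begin{quote}
For all $\tau\in\T$ with $\tau'=1$, all constant $\xi\in X$ and $u\in\U$, and
all $\alpha,\beta\in\T^n$ with $\alpha-\xi$ and $\beta-\xi$ infinitesimal: if
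$-\tau^2\alpha'\in F(\alpha,u)-K$ and $-\tau^2\beta'\in F(\beta,u)+K$, then
$\alpha\preceq\beta$.
\end{quote}
With $t=1/\tau$, the operator $-\tau^2\,d/d\tau$ is $d/dt$. Since
$\Hh\subseteq\T$, condition $(C_\T)$ implies $(C)$. On the other hand, $(M)$
implies $(C_\T)$. Indeed, Theorem \ref{trans}(iii) realizes all elements of
$\T$ as germs, a translation makes the given $\tau$ the independent variable,
and the proof of $(C)$ in Section \ref{s43} then applies unchanged.

By Theorem \ref{main}, $(M)$ is thus equivalent to the conjunction of $(K)$ and
$(C_\T)$. The real numbers are defined in $\T$ by $y'=0$, and formulas for
$D_u$ and $F$ can be computed from those for the data. So this conjunction is a
first order sentence about $\T$ that can be computed from the data. For a
family, it is a formula in the parameters. Both assertions now follow from
Theorem \ref{trans}(i).
\end{proof}

\section{Monotonicity under Measurable Inputs}
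\label{sec5}

\subsection{Background and Statement of Result}

For Lipschitz systems, continuous dependence on the input makes it immaterial
whether $(M)$ is stated for piecewise constant or for bounded measurable
inputs. In our setting the choice matters.

\begin{theorem}\label{undec}
No algorithm decides, for data with rational coefficients that satisfy $(H)$,
whether the conclusion of $(M)$ holds for all bounded measurable inputs. This
remains true if $X=\R^n$, $f$ is continuous and satisfies $(K)$, and $\U$ is
closed and ordered by equality.
\end{theorem}

We reduce from Hilbert's tenth problem, which is undecidable \cite{Mat93}.
Forcing a parameter of a differential equation to be an integer is a known
device for such reductions; compare \cite{DL84}.

\subsection{Proof of Theorem \ref{undec}}

Let $P\in\Z[\omega_1,\dots,\omega_k]$. Put $\omega_0=1$ and
${\rm i}=\sqrt{-1}$, and identify $\C$ with $\R^2$. Let $\U$ be the set of
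$u=(s,\omega,e)\in[0,\infty)\times\R^k\times\C^{k+1}$ such that
\begin{equation}\label{con}
P(\omega)=0,\qquad |e_j|=1,\qquad |e_j-1|\le|\omega_j|\,|e_0-1|
\qquad(0\le j\le k).
\end{equation}
Define vectors in $\R^{3k+3}$ by $a(u)=(s,\omega,se)$ and
$b(u)=\big(1,0,((1+{\rm i}\omega_j)e_j)_j\big)$. For states
$y,z\in\R^{3k+3}$ and $r\in\R$, consider
\begin{equation}\label{hard}
\dot y=b(u),\qquad \dot z=-b(u),\qquad
\dot r=\max\{R,\sqrt{r_+}\}-s^2-\sqrt E,
\end{equation}
where
\[
R=(y_1)_+^2+\sum_l(y_l+z_l)_+,\qquad
E=\sum_l\big[(a_l(u)-y_l)_++(-a_l(u)-z_l)_+\big].
\]
This system is continuous and semialgebraic. It satisfies $(K)$, because
$\dot r$ is nondecreasing in $y$ and $z$. By the scalar comparison theorem, it
is monotone for bounded measurable inputs exactly when its trajectories for
these inputs are forward unique. We show that uniqueness fails if and only if
$P$ has an integer zero.

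Let $\omega$ be an integer zero. The input $s=t$, $e_j=t^{{\rm i}\omega_j}$
satisfies (\ref{con}). The arcs $y=a(u(t))$ and $z=-y$ solve the first two
equations of (\ref{hard}), and the third becomes
$\dot r=(\sqrt{r_+}-t^2)_+$. One solution is $r\equiv0$. Since $t^2/16$ is a
subsolution on $[0,1/8]$, the greatest solution from $0$ is a different one.

Conversely, suppose that two trajectories for one bounded measurable input
branch, say at time $0$. They have the same $y$ and $z$. The last equation is
Lipschitz in $r$ near the initial state unless $r(0)=0$ and $R(0)=0$, so both
equalities hold. Hence $y_1(0)\le0$, and the constant vector $y+z$ is
nonpositive. This gives $R\le t^2$ and $E\ge\sum_l|a_l(u)-y_l|$.

From $\dot r\le t^2+\sqrt{r_+}$ we get $r_+=O(t^2)$. The right side of the
equation does not depend on $r$ for $r\le0$. So one of the two trajectories has
$r(T)>0$ along a sequence $T\downarrow0$. For these $T$, integration gives
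$\int_0^T\sqrt E\,dt=O(T^2)$, that is,
\[
\int_0^1\sqrt{E(T\tau)/T}\,d\tau=O(\sqrt T).
\]
Along a subsequence, it follows that
\begin{equation}\label{track}
\big(a(u(T\tau))-y(T\tau)\big)/T\to0\qquad\text{for a.a.\ }\tau\in(0,1).
\end{equation}

Write $y(t)=(y_1(0)+t,\bar\omega,Y(t))$, where $\bar\omega$ is constant. Since
$s\ge0\ge y_1(0)$, the first block of (\ref{track}) gives $y_1(0)=0$ and
$s(T\tau)/T\to\tau$. The second block gives $\omega(T\tau)\to\bar\omega$, so
$P(\bar\omega)=0$. By the third block, the uniformly Lipschitz functions
$Y(T\,\cdot)/T$ are bounded. A subsequence converges uniformly to some
$\bar Y$, and $e(T\tau)\to\bar Y(\tau)/\tau$ for a.a.\ $\tau$.

Bounded convergence in the equation for $Y$ gives
$\tau\bar Y_j'=(1+{\rm i}\bar\omega_j)\bar Y_j$. Hence
$\bar Y_j(\tau)/\tau=C_j\tau^{{\rm i}\bar\omega_j}$. By continuity, these
functions satisfy the conditions on $e_j$ in (\ref{con}) for all
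$\tau\in(0,1]$. Choose $\tau\in(0,1]$ with $C_0\tau^{\rm i}=1$. The last
condition in (\ref{con}) makes $C_j\tau^{{\rm i}\bar\omega_j}$ equal to $1$ both
at $\tau$ and at $\exp(-2\pi)\tau$. Therefore each $\bar\omega_j$ is an
integer. \qed

\appendix

\section{Background on Viability and Transseries}
\label{back}

We use the following form of the viability theorem. We also use the fact that
uniform limits of trajectories of such an inclusion are trajectories. See
\cite{AC84} for both.

\begin{theorem}\label{viab}
Let $E\subseteq\R^N$ be locally closed, and let $G$ be upper semicontinuous on
$E$ with nonempty compact convex values. Suppose that $G(z)$ meets the
Bouligand tangent cone to $E$ at $z$ for each $z\in E$. Then from each point of
$E$, some trajectory of $\dot z\in G(z)$ stays in $E$ for a positive time.
\end{theorem}

For quantifier elimination, cell decomposition, semialgebraic selections and
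paths, and Hardt's triviality theorem, see \cite{BCR98}.

The field $\T$ of logarithmic-exponential transseries in an infinitely large
variable $\tau$ is a real closed ordered differential field with constant field
$\R$. It contains $\Hh$, with $t=1/\tau$ \cite[Appendix A]{ADH17}. A {\em Hardy
field} is a field of germs at $+\infty$ of real differentiable functions that
is closed under differentiation. It is ordered by eventual sign.

\begin{theorem}\label{trans}
\begin{itemize}
\item[(i)] {\rm\cite[Section 16.6]{ADH17}} The first order theory of $\T$, as an
ordered valued differential field, is decidable. Every subset of $\R^k$ that is
definable in $\T$ is semialgebraic.
\item[(ii)] {\rm\cite[Introduction and notes to Section 16.2]{ADH17}, based on
\cite{vdH06}.} An element of $\T$ that satisfies a nontrivial algebraic
differential equation over $\R$ is grid-based. In particular, if it lies in
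$\Hh$, then its exponents lie in a finitely generated subgroup of $\R$.
\item[(iii)] {\rm\cite[Section 7]{AD23}} The ordered differential field $\T$ is
isomorphic over $\R$ to a Hardy field.
\end{itemize}
\end{theorem}

Fix an isomorphism as in (iii). After a translation, $\tau$ corresponds to the
independent variable. Setting $t=1/\tau$, we obtain an embedding of $\Hh$ in the
germs at $0^+$ that respects $d/dt$. The image of $t^r$ is a positive solution
of $t\dot y=ry$. So it equals $e^{\ell(r)}t^r$, where $\ell$ is additive and
$\ell(1)=0$. After composing with the inverse of (\ref{aut}), we may assume that
$t^r$ corresponds to the function $t^r$.

Consider a first order statement about ordered fields with parameters
$c\in\Hh^k$. By quantifier elimination, it holds in $\Hh$ if and only if it
holds in $\R$, with parameters $c(t)$, for all small $t>0$. In particular, a
semialgebraic inequality that holds for all $s\in[a,b]\subseteq\Hh$ holds, on a
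single interval $0<t<t_0$, for all real $s\in[a(t),b(t)]$.

In the same way, a semialgebraic function $g(s)$ over $\Hh$ defines a real
function $g(t,s)$. Apart from finitely many points, the domain of $g$ is a
finite union of open intervals, on each of which $g$ is a fixed simple root of
a polynomial $P(s,\cdot)$ with $P\in\Hh[s,y]$. There $g(t,s)$ is $C^1$, with
$\partial_sg=-P_s/P_y$ and $\partial_tg=-P_t/P_y$, where $P_t$ is obtained by
differentiating the coefficients. Both partial derivatives are thus
semialgebraic over $\Hh$. For $s\in\Hh$ in such an interval,
\[
\frac{d}{dt}\,g(s)=\partial_tg(s)+\partial_sg(s)\,\dot s .
\]

\section{Additional Proofs}
\label{more}

\begin{proof}[Proof of Lemma \ref{cuts}]
Let $r=\sup\{\ord(a-b):a\in A,\ b\notin A\}$. For each real $\nu<r$, exactly
one coset of the convex subgroup $\{\ord>\nu\}$ meets both $A$ and its
complement. These cosets are nested, so they prescribe the coefficients of a
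series $c$ at all exponents less than $r$. Set its other coefficients equal to
zero. The part of its support below any $\nu<r$ is well ordered, so $c\in\Hh$.

If $\ord(a-c)<r$, then $a$ lies outside one of these cosets, so $a\in A$ exactly
when $a>c$. If $r=\infty$, this says that $c=\inf A$.

Otherwise, each coset $c+\mu t^r+\{\ord>r\}$, with $\mu\in\R$, either lies in
$A$ or misses $A$. Let $S$ be the set of $\mu$ for which it lies in $A$. After
adding a real multiple of $t^r$ to $c$, we may assume that $S$ is $(0,\infty)$,
$\emptyset$, $\R$, or $[0,\infty)$. In the first two cases, the chart $c+t^rs$
gives types 1 and 2, respectively. In the last two cases, the chart $c-t^r/s$
gives types 1 and 2, respectively.
\end{proof}

\begin{proof}[Proof of Lemma \ref{asym}]
The germs of semialgebraic functions along the family $N^j_\eps$ form an ordered
field that is algebraic over $\Hh(s)$. For any two distinct monomials $t^rs^k$,
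one is $o(1)$ times the other. So the natural valuation of $\Hh(s)$ has residue
field $\R$, and these monomials represent its values. In an ordered algebraic
extension, the residue field is still $\R$ and the values lie in the divisible
hull. This gives the first formula.

Put $h=g/(Ct^rs^q)=1+o(1)$. If $s\,\partial_sh$ were not $o(1)$, then
$|s\,\partial_sh|$ would exceed a fixed positive real number on some
$N^j_\eps$. The mean value theorem on intervals $[s,2s]$ would then contradict
$h=1+o(1)$. This gives the second formula.

For the third, we may assume that $t\,\partial_th\not\equiv0$. By the first
formula, $t\,\partial_th=C't^{r'}s^{q'}(1+o(1))$. For each $s\in N^j_\eps$ the
series $h(s)$ has order $0$, so $t\frac{d}{dt}h(s)$ has positive order.

If $j\in\{1,2\}$, then taking $s$ real gives $r'>0$. If $j=0$, take $s=t^N$ with
$N$ large, so that $t\frac{d}{dt}h(s)=t\,\partial_th+Ns\,\partial_sh$. The last
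term has positive order, by the first formula applied to
$s\,\partial_sh=o(1)$. Hence $r'+Nq'>0$ for all large $N$. So either $q'>0$, or
$q'=0$ and $r'>0$. In every case, $|t\,\partial_th/h|\le t^\kappa$ on
$N^j_\eps$ for some $\kappa>0$ and all small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{finite}]
There are finitely many polynomials $P(\theta,y)=\sum_ka_k(\theta)y^k$ over
$\Hh$ such that, for each $\theta$ in the domain, $g(\theta)$ is a root of one
for which $P(\theta,\cdot)\ne0$. If $g(\theta)\ne0$, then two nonzero terms of
that equation have the same order. So
\[
\ord g(\theta)=\frac{\ord a_k(\theta)-\ord a_l(\theta)}{l-k}
\quad\text{for some }k\ne l.
\]
For real $\theta$, all the $a_k(\theta)$ lie in one finite dimensional real
subspace of $\Hh$. Nonzero series of distinct orders are linearly independent,
so only finitely many orders occur in this subspace.
\end{proof}

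\end{document}
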